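# Limits of Multiplier Updates in the Computation of Information Bottleneck: Worst-Case Rates from a Random Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Alternating Bregman Projection (ABP) algorithm computes the Information Bottleneck (IB) by resetting the Lagrange multiplier at every Blahut–Arimoto step. In this paper, we determine the worst-case accuracy attainable by updating the multiplier, when the initial encoder is uniformly random. For every bottleneck size $N\ge7$ and every $\varepsilon\in(0,1)$, we construct a source with alphabets polynomial in $N$, and a relevance threshold at which the optimal rate is at most $\varepsilon$. With probability at least $1-e^{-N}$, every iterate that meets the threshold has rate at least $\log N-\varepsilon$, simultaneously for all sequences of multipliers. No encoder has rate above $\log N$, so this gap cannot be enlarged. For large $N$, a gap of order $\log N$ remains with source alphabets of size $O(N\log N)$. In both constructions, $N$ is smaller than the source alphabet. For the ABP algorithm itself, $4\times4$ sources give an unbounded approximation ratio for every $N\ge2$.

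## I. Introduction

The Information Bottleneck (IB) problem [1] asks how far an observation $X$ can be compressed while a prescribed amount of information about $Y$ is retained. For a bottleneck variable $T$ with $N$ letters and a Markov chain $Y\leftrightarrow X\leftrightarrow T$, the answer is the relevance-compression (RI) function

$$R_N(I):=\min_{P_{T|X}} I(T;X)\quad\text{s.t.}\quad I(T;Y)\ge I. \tag{1}$$

We call $I(T;X)$ the rate and $I(T;Y)$ the relevance. Every rate lies in $[0,\log N]$, so any feasible encoder is trivially within $\log N$ of the optimum.

Several methods for (1) share one iteration and differ mainly in its multiplier. The Blahut–Arimoto (BA) algorithm [1] keeps the multiplier fixed, and annealing [3] varies it along a schedule. Chen et al. [2] derived the ABP algorithm from a semi-relaxed model. It solves for the multiplier at every step, so that the constraint is met directly. They prove a descent identity, state convergence to a local minimum, and report large gains in running time over the BA algorithm and over methods based on optimal transport [4] and ADMM [5]. This raises the question of whether their update, or a better one, guarantees anything about the rate that is reached.

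Existing negative results leave this question open. A fixed multiplier cannot resolve linear segments of the curve [6] and converges slowly near phase transitions [7], but these are the difficulties that an adaptive multiplier is meant to address. Bruno and Vaccaro [8] proved that, unless P = NP, no polynomial-time algorithm approximates the optimal relevance within an additive error of order $|\mathcal X|^{-1-\alpha}$, for any fixed $\alpha>0$. This covers all efficient algorithms, but the gap vanishes as the alphabet grows. Closest in form to our work, Jin et al. [9] showed that randomly initialized EM can be arbitrarily suboptimal on Gaussian mixtures with high probability. There the temperature is fixed, and the number of fitted components equals the true number.

In this work, we prove unconditional lower bounds that hold for all multiplier sequences at once, from a uniformly random initial encoder. The multipliers may have either sign and may be chosen with full knowledge of the source and the initial point. The letters of $T$ may also be reweighted arbitrarily at each step.

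- Theorem 1 shows that the trivial gap $\log N$ is the exact worst case for $N\ge7$. This holds on sources of size polynomial in $N$, for which $\lceil3\log N\rceil+1$ letters already give an almost zero rate.
- Theorem 2 keeps a gap of order $\log N$, for large $N$, on sources of size $O(N\log N)$.
- Theorem 3 concerns the ABP update alone. It gives an unbounded ratio for every $N\ge2$ with $|\mathcal X|=|\mathcal Y|=4$. This includes the case $N=|\mathcal X|$ used in [2].

Our sources offer relevance in two ways: through rare events, which are cheap to describe, and through a weak erasure channel, which is expensive. We use two known ideas. Rare events can be much more informative per unit of rate than maximal correlation suggests [10], [11], and an erasure channel has a linear IB curve [12]. The main difficulty is that a large multiplier might isolate a rare event in its own letter of $T$. We show that the erasure channel nearly preserves the logarithm of the random start, up to scale and shifts, for all time. This forces every letter that takes a rare event to take much heavier symbols as well. The estimates use Hilbert's projective metric, a standard tool for Sinkhorn's algorithm [13].

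## II. Problem Formulation

Consider a source with $|\mathcal X|=M$ and $|\mathcal Y|=K$, and write $p_x=P_X(x)$, $s(y|x)=P_{Y|X}(y|x)$ and $q=P_Y$. Logarithms are natural and act on vectors coordinatewise. An encoder $w$ assigns to each $x$ a probability vector $w_x\in\mathbb R^N$. If all its entries are positive, define

$$r_j=P_T(j),\qquad z_j(y)=P_{Y|T}(y|j),\qquad \iota_x(j)=\sum_y s(y|x)\log\frac{z_j(y)}{q(y)}.$$

We call $\iota$ the *score* of $w$. Up to a constant depending on $x$, it is the negative of the metric $d$ in [2].

A *run* from $w^{(0)}$ is any sequence

$$w^{(n)}_x(j)=\frac{\rho^{(n)}_j\exp\big(\lambda^{(n)}\iota^{(n-1)}_x(j)\big)}{\sum_k\rho^{(n)}_k\exp\big(\lambda^{(n)}\iota^{(n-1)}_x(k)\big)},\qquad n\ge1, \tag{2}$$

where $\iota^{(n-1)}$ is the score of $w^{(n-1)}$, and $\lambda^{(n)}\in\mathbb R$ and $\rho^{(n)}\in(0,\infty)^N$ are arbitrary. Its *iterates* are the encoders with $n\ge1$. A *random start* means that the vectors $w^{(0)}_x$ are independent and uniform on the probability simplex. Appendix B treats the alternative in which $z^{(0)}$ is drawn directly.

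The BA algorithm takes $\rho^{(n)}=r^{(n-1)}$ and a constant multiplier. The ABP algorithm takes the same weights and chooses the multiplier as the root of $G=\psi'$, where

$$\psi(\lambda)=\lambda I-\sum_xp_x\log\sum_jr_je^{\lambda\iota_x(j)} \tag{3}$$

is computed from the previous encoder. We record when this step is well defined.

**Lemma 1.** *If $I>0$ and $w$ is positive and feasible for (1), then $\psi'$ has a unique root. The root is positive, and the next ABP iterate is feasible.*

*Proof.* We have $\psi'(0)=I+\sum_jr_jD(q\Vert z_j)>0$ and $\sum_{x,j}p_xw_x(j)\iota_x(j)=I(T;Y)\ge I$. These are incompatible if every $\iota_x$ is a constant vector. Hence $\psi$ is strictly concave, and

$$\psi'(\infty)=I-\sum_xp_x\max_j\iota_x(j)<I-I(T;Y)\le0.$$

At the root, the new encoder $w'$ satisfies $\sum_{x,j}p_xw'_x(j)\iota_x(j)=I$. By Gibbs' inequality, its relevance is at least this sum. ∎

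## III. Shielded IB Model

Fix an integer $B\ge1$ and a number $\Gamma\ge1$. For $\theta>0$, put

$$\eta=\frac1{100B},\qquad a=2.5\,\Gamma\eta\theta.$$

The parameter $\theta$ is always chosen last, and small enough that $B\theta\le1/100$ and $a\le1/100$.

Let $U$ take values in a finite disjoint union $\mathcal U=\mathcal A\cup\mathcal S$, with $P(U\in\mathcal A)\ge0.9$. We call the elements of $\mathcal A$ *carriers* and those of $\mathcal S$ *shields*. Let $V\in\{0,\dots,B\}$ be independent of $U$, with $P(V=b)=\theta$ for $b\ge1$. The observation is

$$X=(U,V)\ \text{ if }U\in\mathcal A,\qquad X=U\ \text{ if }U\in\mathcal S.$$

We write $u(x)$ for the value of $U$ at $x$. The alphabet of $Y$ is $\mathcal U\cup\{y_0,\dots,y_B\}$. Given $(U,V)=(u,v)$,

$$Y=\begin{cases}u&\text{with probability }a,\\ y_b&\text{with probability }\eta\,\mathbf 1\{v\ne b\},\quad 1\le b\le B,\\ y_0&\text{with the remaining probability.}\end{cases}$$

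Thus $U$ passes through an erasure channel, and the rare event $V=b$ rules out the letter $y_b$. Describing the rare events gives a good encoder.

**Lemma 2.** *Some encoder with $B+1$ letters has relevance at least $0.35\,aB/\Gamma$, and its rate tends to $0$ as $\theta\to0$.*

*Proof.* Let $T=V$ if $U\in\mathcal A$, and $T=0$ otherwise. Then $H(T)\to0$. For $b\ge1$ we have $P(T=b)\ge0.9\theta$ and $z_b(y_b)=0$, so

$$D(z_b\Vert q)\ge-\log(1-q(y_b))\ge q(y_b)=\eta(1-\theta).$$

Summing over $b$ gives $I(T;Y)\ge0.891B\eta\theta\ge0.35\,aB/\Gamma$. ∎

Next we consider encoders that say little about $V$. For a positive encoder, define

$$\bar w_u(j)=P(T=j\mid U=u),\qquad Q_b(j)=P(T=j\mid V=b),\qquad \xi=\max_{j,b}\left|\frac{Q_b(j)}{Q_0(j)}-1\right|.$$

For $h\in\mathbb R^N$, let $\|h\|=\max_jh_j-\min_jh_j$. This seminorm vanishes on constant vectors.

**Lemma 3.** *Let $w$ be a positive encoder with $\theta\xi\le1/100$.*

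*(a) There are vectors $h$ and $S_x$ such that*

$$\iota_x=a\log\bar w_{u(x)}+h+S_x,\qquad S_{(u,0)}=0,\qquad\|S_x\|\le0.9\,a\xi/\Gamma. \tag{4}$$

*(b) If also $\xi\le\Gamma\log(1+\xi)$, then*

$$I(T;Y)\le a\,I(T;X). \tag{5}$$

*Proof.* Fix $j$. For $1\le b\le B$, put $\chi_b=Q_b(j)/Q_0(j)-1$ and $\nu_b=P(V=b\mid T=j)/\theta-1$. Bayes' rule and $\chi_k\ge-1$ give

$$\nu_b=\frac{\chi_b-\theta\sum_k\chi_k}{1+\theta\sum_k\chi_k},\qquad|\nu_b|\le\frac{1.01}{0.99}\,\xi\le1.03\,\xi.$$

The definition of the channel gives $q(y_0)\ge0.98$ and

$$\frac{z_j(u)}{q(u)}=\frac{\bar w_u(j)}{r_j},\qquad\frac{z_j(y_b)}{q(y_b)}=1-\frac{\theta\nu_b}{1-\theta},\qquad\frac{z_j(y_0)}{q(y_0)}=1+\frac{\eta\theta\sum_k\nu_k}{q(y_0)}. \tag{6}$$

The logarithms of the last two ratios have absolute values at most $1.06\,\theta\xi$ and $0.02\,\theta\xi$, respectively.

Let $h$ be $-a\log r$ plus the contribution of $y_0,\dots,y_B$ to $\iota_{(u,0)}$, which does not depend on $u$. Then the identity in (4) holds with

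$$S_{(u,b)}(j)=\eta\log\frac{z_j(y_0)}{q(y_0)}-\eta\log\frac{z_j(y_b)}{q(y_b)},\qquad b\ge1.$$

For a shield, $S_x$ is $\theta$ times the sum of these $B$ vectors. Hence $\|S_x\|\le2.16\,\eta\theta\xi\le0.9\,a\xi/\Gamma$, which proves (a).

For (b), the first ratio in (6) gives

$$I(T;Y)=aI(T;U)+\sum_jr_jJ_j,\qquad J_j=\sum_{b=0}^Bz_j(y_b)\log\frac{z_j(y_b)}{q(y_b)}. \tag{7}$$

Both $z_j$ and $q$ put mass $1-a$ on $\{y_0,\dots,y_B\}$. Therefore $J_j$ lies between zero and the corresponding $\chi^2$ sum. By (6) and the Cauchy–Schwarz inequality,

$$0\le J_j\le\eta\theta^2\Big(\frac1{1-\theta}+\frac{B\eta}{q(y_0)}\Big)\sum_b\nu_b^2\le1.03\,\eta\theta^2\sum_b\nu_b^2. \tag{8}$$

Let $\varphi(t)=(1+t)\log(1+t)-t$. For $-1<t\le0$ we have $\varphi(t)\ge t^2/2$. For $0<t\le1.03\xi$ we have $\varphi(t)\ge\frac t2\log(1+t)$, and $t/\log(1+t)\le1.03\Gamma$ because this ratio increases in $t$. In both cases $t^2\le2.06\,\Gamma\varphi(t)$. Consequently,

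$$J_j\le a\theta\sum_b\varphi(\nu_b)\le aD(P_{V|T=j}\Vert P_V).$$

Since $U$ and $V$ are independent,

$$I(T;Y)\le a\big(I(T;U)+I(T;V)\big)\le aI(T;U,V)\le aI(T;X).\qquad∎$$

An encoder satisfying (5) needs rate $0.35B/\Gamma$ for the relevance that Lemma 2 obtains at almost zero rate. It remains to keep $\xi$ small along every run.

## IV. An Invariant Cone for All Multiplier Updates

In this section, we construct a set of scores that (2) cannot leave. The set is a cone, so the size of the multiplier plays no role.

### A. The Cone and the Shielding Estimate

Fix vectors $\Phi=(\Phi_u)_{u\in\mathcal U}$ in $\mathbb R^N$, numbers $\gamma,\mu\in(0,1]$, and $\Lambda\ge9$. For a family $F=(F_x)_{x\in\mathcal X}$ of vectors, put

$$g(F)=\max_{u\in\mathcal A,\ b}\|F_{(u,b)}-F_{(u,0)}\|.$$

Let $\mathcal C(\Phi)$ consist of the families that can be written as

$$F_x=\sigma\Phi_{u(x)}+h+E_x,\qquad\sigma\ge0,\qquad\max_x\|E_x\|+\Lambda g(F)\le\gamma\sigma. \tag{9}$$

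This set is preserved by nonnegative scaling, by adding a common vector to all $F_x$, and by adding a constant vector to any one $F_x$. Moreover, $-\mathcal C(\Phi)=\mathcal C(-\Phi)$.

We use two conditions on $\Phi$.

**(S) Shielding.** For each $j$ there is a set $\mathcal S_j\subset\mathcal S$ with $P(U\in\mathcal S_j)\ge\mu$ and the following property. For all $u'\in\mathcal S_j$ and $u\in\mathcal A$, the $j$-th coordinate of $\Phi_{u'}-\Phi_u$ exceeds every other coordinate by at least $3\gamma$.

**(T) Few ties.** Call $u$ *tied for* $h$ if the two largest coordinates of $\Phi_u+h$ differ by less than $2\gamma$. For every $h\in\mathbb R^N$, the probability that $U$ is tied for $h$ is at most $\mu/20$.

**Lemma 4.** *Every positive encoder satisfies $\xi\le e^g-1$, where $g=g(\log w)$. If $\log w\in\mathcal C(\Phi)$ and (S) holds, then $\xi\le1/\mu$. If in addition (T) holds and $\Lambda\ge11\log(20N/\mu)$, then $\xi\le1/10$.*

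*Proof.* Both $w_{(u,b)}$ and $w_{(u,0)}$ sum to one, so their coordinatewise ratios lie in $[e^{-g},e^g]$. Averaging over $U$ proves the first claim.

Now write $\log w$ as in (9). Put $\kappa=e^{-\gamma\sigma}$ and $\omega_j=\min_{u'\in\mathcal S_j}w_{u'}(j)$. Then

$$Q_0(j)\ge\mu\omega_j,\qquad Q_b(j)-Q_0(j)=\sum_{u\in\mathcal A}P_U(u)\big(w_{(u,b)}(j)-w_{(u,0)}(j)\big). \tag{10}$$

Take $x$ with $u(x)\in\mathcal A$, a shield $u'\in\mathcal S_j$, and $k\ne j$. By (S) and $\|E_x\|,\|E_{u'}\|\le\gamma\sigma$,

$$\frac{w_{u'}(k)}{w_{u'}(j)}\le\kappa\,\frac{w_x(k)}{w_x(j)}.$$

Summing over $k\ne j$ and rearranging, we obtain

$$\frac{w_x(j)}{\omega_j}\le w_x(j)+\kappa\big(1-w_x(j)\big)\le1. \tag{11}$$

Each difference in (10) therefore has absolute value at most $\omega_j$, and $\xi\le1/\mu$.

For the last claim, if $g\le1/11$ then $\xi\le e^{1/11}-1<1/10$. Otherwise (9) gives $\gamma\sigma\ge\Lambda/11$, so $\kappa\le\mu/(20N)$. Consider a carrier $u$ that is not tied for $h/\sigma$, and let $j^*$ maximize $\Phi_u+h/\sigma$. Every $x$ with $u(x)=u$ satisfies $w_x(k)\le\kappa w_x(j^*)$ for $k\ne j^*$. Together with (11), this gives

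$$w_x(j)\le2\kappa\omega_j\quad(j\ne j^*),\qquad1-w_x(j^*)\le N\kappa\,\omega_{j^*}.$$

For such a carrier, the difference in (10) has absolute value at most $N\kappa\omega_j$, for every $j$. The tied carriers contribute at most $\mu\omega_j/20$ in total. Hence $|Q_b(j)-Q_0(j)|\le\mu\omega_j/10\le Q_0(j)/10$. ∎

### B. Invariance Analysis

**Lemma 5.** *Let $\theta\le\mu/100$, and assume one of the following.*

- *(A) Both $\Phi$ and $-\Phi$ satisfy (S) and (T), $\Lambda=11\log(20N/\mu)$, and $\Gamma=1.05$.*
- *(B) Both $\Phi$ and $-\Phi$ satisfy (S), $\Lambda=9$, and $\Gamma=1/\big(\mu\log(1+1/\mu)\big)$.*

*If $\iota^{(0)}\in\mathcal C(\Phi)$, then every iterate of every run satisfies (5).*

*Proof.* Suppose that $\log w\in\mathcal C(\Phi)$, with representation (9) and $g=g(\log w)$. Lemma 4 gives $\xi\le1/10$ in case (A) and $\xi\le1/\mu$ in case (B). Since $t/\log(1+t)$ increases, in both cases

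$$\theta\xi\le1/100,\qquad\xi\le\Gamma\log(1+\xi)\le\Gamma g.$$

By Lemma 3, $w$ satisfies (5), and $\|S_x\|\le0.9\,ag$.

We next show that the score of $w$ lies in $\mathcal C(\Phi)$. Each $\bar w_u$ is a convex combination of vectors $w_x$ with $u(x)=u$. A common bound on the ratios between coordinates is preserved by convex combinations. Applying this to the vectors $e^{E_x}$ gives

$$\log\bar w_u=\sigma\Phi_u+h+\bar E_u,\qquad\|\bar E_u\|\le\max_x\|E_x\|.$$

By (4), $\iota_x=a\sigma\Phi_{u(x)}+h'+E'_x$ with $E'_x=a\bar E_{u(x)}+S_x$, and $g(\iota)\le0.9\,ag$. Since $0.9(1+\Lambda)\le\Lambda$,

$$\max_x\|E'_x\|+\Lambda g(\iota)\le a\Big(\max_x\|E_x\|+0.9(1+\Lambda)g\Big)\le\gamma a\sigma.$$

Thus $\iota\in\mathcal C(\Phi)$. The same argument applies to $-\Phi$.

Finally, if $\iota^{(n-1)}\in\mathcal C(\Phi)\cup\mathcal C(-\Phi)$, then (2) places $\log w^{(n)}$ in this union for every $\lambda^{(n)}$ and $\rho^{(n)}$. The lemma follows by induction. ∎

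## V. Lower Bounds from a Random Start

This section shows that a random start supplies the vectors $\Phi$ required by Lemma 5.

We first split each letter $(u,0)$ into $L$ equiprobable copies with the same conditional law of $Y$. Copies have equal scores, so they receive equal vectors for $n\ge1$. The only effect on the run is that $w^{(0)}_{(u,0)}$ is replaced by an average of $L$ independent uniform vectors. Lemma 2 is unaffected.

Take $\Phi_u=\log\bar w^{(0)}_u$, and let $\xi_0$ be the initial value of $\xi$. In either case of Lemma 5, the condition

$$(1+\Lambda)\,\xi_0\le\gamma\Gamma \tag{12}$$

implies $\xi_0\le1/\mu$, and then (4) gives $\iota^{(0)}\in\mathcal C(\Phi)$.

We represent a uniform probability vector as $(\zeta_j/\sum_k\zeta_k)_j$, with independent standard exponential variables $\zeta_j$. We also use the following standard inequalities [14], [15].

- *Hoeffding.* An average of independent $[0,1]$-valued variables, with weights at most $1/n$, deviates from its mean by more than $t$ with probability at most $2e^{-2nt^2}$.
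- *Bernstein.* For variables with a common exponential tail bound, the corresponding probability is at most $2e^{-cnt^2}$ for $t\le1$, where $c>0$ depends only on the tail bound.
- *Chernoff.* A binomial variable with mean $\bar m$ is below $\bar m/2$ with probability at most $e^{-\bar m/8}$.
- *Dvoretzky–Kiefer–Wolfowitz (DKW).* The empirical distribution function of $n$ i.i.d. variables differs from the true one by more than $t$ somewhere with probability at most $2e^{-2nt^2}$.

### A. The Largest Possible Gap

**Theorem 1.** *There is an absolute constant $\ell_0$ with the following property. Let $N\ge2$, $B\ge1$ and $\ell\ge\max\{N,B,\ell_0\}$ be integers, and let $\varepsilon\in(0,1)$. There are a source with $M,K\le\ell^{31}$ and a number $a>0$ such that:*

1. *Some encoder with $B+1$ letters has $I(T;X)\le\varepsilon$ and $I(T;Y)\ge aB/3$.*
2. *With probability at least $1-e^{-\ell}$ over the random start with $N$ letters, every iterate of every run satisfies $I(T;Y)\le aI(T;X)$.*

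*In particular, let $N\ge7$, $B=\lceil3\log N\rceil$ and $I=a(\log N-\varepsilon)$. Then $R_N(I)\le\varepsilon$, while on the event in part 2 every feasible iterate has rate at least $\log N-\varepsilon$.*

*Proof.* Use case (A) with

$$m=\ell^{26},\qquad L=\ell^4,\qquad\gamma=\ell^{-10},\qquad\mu=\frac1{10N^2}.$$

Let $U$ be uniform on $9m$ carriers and $m$ shields. Then $M=m+9m(L+B)$ and $K=10m+B+1$. Choose $\theta\le\min\{1/L,\mu/100\}$ so small that the rate in Lemma 2 is at most $\varepsilon$. Since $0.35/1.05=1/3$, part 1 follows. For part 2, we verify (S), (T) and (12).

*Shielding.* For a carrier, $\bar w^{(0)}_u$ is an average of independent uniform vectors with weights at most $1/L$. By Hoeffding's inequality, we may assume $|N\bar w^{(0)}_u(j)-1|\le1/5$ for all carriers and all $j$. Thus $\|\Phi_u\|\le\log(3/2)$.

For a shield, direct integration gives

$$P(\zeta_j\ge2\zeta_k\ \ \forall k\ne j)=\frac2{N(N+1)},\qquad P(2\zeta_j\le\zeta_k\ \ \forall k\ne j)=\frac1{2N-1}.$$

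Both probabilities are at least $4/(3N^2)$. By Hoeffding's inequality, we may assume that each of these $2N$ events occurs for at least $m/N^2$ shields. Since $\log2-\log(3/2)\ge3\gamma$, both $\Phi$ and $-\Phi$ satisfy (S).

*Few ties.* Fix $j\ne k$ and put $Z_u=\Phi_u(j)-\Phi_u(k)$. Some uniform vector $W$ enters $\bar w^{(0)}_u$ with weight $\pi\ge1/(2L)$. Condition on the other vectors and on $\tau=W(j)+W(k)$. Then $W(j)$ is uniform on $[0,\tau]$, and the derivative of $Z_u$ with respect to it is

$$\frac{\pi}{\bar w^{(0)}_u(j)}+\frac{\pi}{\bar w^{(0)}_u(k)}\ge\frac1L.$$

The conditional density of $Z_u$ is therefore at most $L/\tau$. The variable $\tau$ has law $\mathrm{Beta}(2,N-2)$, or equals $1$ if $N=2$, so $\mathbb E[1/\tau]=N-1$. Hence $Z_u$ has density at most $NL$.

Apply the DKW inequality with $t=\ell^{-5}$ to the carriers and the shields separately. We may then assume that every interval of length $4\gamma$ contains at most a fraction $4\gamma NL+2\ell^{-5}\le6\ell^{-5}$ of the values $Z_u$. If $u$ is tied for $h$, then $|Z_u+h_j-h_k|<2\gamma$ for some pair $j,k$. The tied fraction is thus at most $3N^2\ell^{-5}\le\mu/20$. The same argument covers $-\Phi$.

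*Initial score.* Each $Q_b(j)$ is an average with mean $1/N$ and weights at most $1/m$. By Hoeffding's inequality, we may assume $|NQ_b(j)-1|\le\ell^{-11}/3$ for all $b$ and $j$. Then $\xi_0\le\ell^{-11}$. Since $\Lambda=O(\log\ell)$, condition (12) holds.

We have excluded polynomially many events in $\ell$, each of probability at most $2e^{-2\ell^2/25}$. Their total probability is at most $e^{-\ell}$ when $\ell_0$ is large, and Lemma 5 proves part 2. The last assertion follows because $\lceil3\log N\rceil+1\le N$ for $N\ge7$. ∎

The alphabet sizes do not depend on $\varepsilon$, and the exponent $31$ is not optimized. By a union bound, $e^{\ell/2}$ independent restarts all fail with probability at least $1-e^{-\ell/2}$.

**Remark.** On the same event, feasible runs exist for every threshold $0<I\le a(\log N-0.001)$. For any $\lambda^{(1)}>0$, Sinkhorn scaling of a positive matrix [13] provides weights $\rho^{(1)}$ that make $T$ uniform. In (9) we then have $\sigma=a\lambda^{(1)}$, and each untied $u$ puts mass at least $1-Ne^{-\gamma\sigma}$ on one letter. As $\lambda^{(1)}\to\infty$,

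$$\limsup H(T|U)\le\frac{\mu}{20}\log N<0.001.$$

By (7) and (8), the first iterate is then feasible. By Lemma 1, the ABP algorithm can continue from it indefinitely.

### B. Nearly Linear Alphabets

With a single carrier, condition (T) is unavailable. Shielding alone still gives a gap of the same order, with $N$ as large as a constant multiple of $M/\log M$.

**Theorem 2.** *For every sufficiently large $N$ and every $\varepsilon>0$, there are a source with $M,K=O(N\log N)$ and a threshold $I$ with $R_N(I)\le\varepsilon$ for which the following holds. With probability at least $1-1/N$ over the random start, every feasible iterate of every run has rate at least $(\log N)/2000$.*

*Proof.* Use case (B) with

$$B=N-1,\qquad L=N,\qquad\gamma=\frac1{4\log N},\qquad\mu=\frac1{500N}.$$

Take one carrier $u$ of probability $0.9$, and $m=\lceil504N\log N\rceil$ equiprobable shields. Then $M=m+2N-1$ and $K=m+N+1$. Set $I=a(\log N)/2000$. Since

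$$\frac{0.35B}{\Gamma}=\frac{0.35(N-1)\log(1+500N)}{500N}\ge\frac{\log N}{2000},$$

Lemma 2 gives $R_N(I)\le\varepsilon$ for sufficiently small $\theta\le\mu/100$.

A uniform vector $W$ satisfies $P(NW(j)>t)\le e^{-t/2}$. By Bernstein's inequality, except with probability $O(Ne^{-c\sqrt N})$, all coordinates of $N\bar w^{(0)}_u$ and $Nw^{(0)}_{(u,0)}$ lie within $N^{-1/4}$ of $1$. In particular, $\|\Phi_u\|\le\gamma$ and $Q_0(j)\ge1/(2N)$.

Except with probability $MN^{-3}$, all initial entries are at most $8(\log N)/N$. Then $\xi_0\le16\log N$. As $\Gamma$ is of order $N/\log N$, condition (12) holds.

For a shield, $e^{4\gamma}\le1+2/\log N$ gives

$$P(\zeta_j\ge e^{4\gamma}\zeta_k\ \ \forall k\ne j)\ge e^{-e^{4\gamma}\log N}\Big(1-\frac1N\Big)^{N-1}\ge\frac1{21N},$$

$$P(e^{4\gamma}\zeta_j\le\zeta_k\ \ \forall k\ne j)=\frac1{1+(N-1)e^{4\gamma}}\ge\frac1{21N}.$$

By Chernoff's inequality, except with probability $2N^{-2}$, each of these $2N$ events occurs for at least $m/(42N)$ shields. These sets have probability at least $\mu$, so $\Phi$ and $-\Phi$ satisfy (S). The excluded probability is below $1/N$ for large $N$, and Lemma 5 completes the proof. ∎

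### C. The ABP Algorithm with Any Number of Letters

For the ABP update, shields are unnecessary. The erasure channel keeps the multiplier below $3/a$, which is too small to amplify the rare event.

**Theorem 3.** *For every $N\ge2$ and $\delta\in(0,1)$ there is $c=c(N,\delta)>0$ with the following property. For every $\varepsilon>0$ there are a source with $M=K=4$ and a threshold $I$ with $R_N(I)\le\varepsilon$ such that, with probability at least $1-\delta$ over the random start, the ABP algorithm is well defined and all its iterates have rate at least $c$.*

*Proof.* Take $B=L=1$, two equiprobable carriers and no shields. The variable $\xi_0$ is almost surely finite and does not depend on $\theta$. The initial value of $I(T;U)$ has an almost surely positive limit as $\theta\to0$. Hence we can choose $\Gamma\ge30$ and $c=1/(3\Gamma)$ so that, for all small $\theta$, the start satisfies

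$$\xi_0\le\Gamma/30\quad\text{and}\quad I(T;U)\ge c$$

with probability at least $1-\delta$. Set $I=ac$. Such a start is feasible by (7) and (8), and $R_N(I)\le\varepsilon$ for small $\theta$ by Lemma 2.

Consider any positive feasible encoder with $\xi\le\Gamma/30$. We show that its ABP multiplier is less than $3/a$. Below, the implied constants depend only on $\Gamma$.

By (6), the letters $y_0,y_1$ contribute $O(\theta)$ to $\iota_{(u,1)}(j)$. Their contribution to $\iota_{(u,0)}(j)$ is

$$\sum_{b=0}^1q(y_b)\log\frac{z_j(y_b)}{q(y_b)}-\theta S_{(u,1)}(j)=O(\theta^2),$$

because the first-order terms of the sum cancel. Since $P(V=1)=\theta$ and $1/a=O(1/\theta)$, dropping these contributions changes $\psi(3/a)$ by $O(\theta)$.

Write $\bar w_u(j)/r_j=1\pm t_j$ for the two carriers, and put $v=\sum_jr_jt_j^2$. Here $|t_j|\le1$ and $\sum_jr_jt_j=0$, so

$$\sum_jr_j(1+t_j)^3\cdot\sum_jr_j(1-t_j)^3\ge(1+3v)^2-v^2\ge1+6v.$$

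It follows from (3) that

$$\psi(3/a)\le3c-\tfrac12\log(1+6v)+O(\theta).$$

The divergence of a Bernoulli law with parameter $(1+t)/2$ from the uniform law is at most $t^2\log2$. Feasibility, (7) and (8) therefore give $v\log2\ge I(T;U)\ge c-O(\theta)$. Thus $v\ge1.4c$ for small $\theta$. As $c\le1/90$, we obtain

$$\psi(3/a)\le-0.9c+O(\theta)<0=\psi(0).$$

By concavity, the root $\lambda$ of $\psi'$ is less than $3/a$.

The next iterate $w'$ is feasible by Lemma 1. By (4), $g(\log w')\le\lambda\cdot0.9\,a\xi/\Gamma\le0.09$. Lemma 4 then shows that $w'$ has $\xi\le1/10\le\Gamma/30$. By induction, every iterate is feasible and has $\xi\le1/10$. Lemma 3(b) gives $I(T;X)\ge I/a=c$. ∎

## VI. Conclusion

In this paper, we have shown that, from a uniformly random start and for $N\ge7$, no choice of multipliers or letter weights in the BA iteration improves on the trivial worst-case gap $\log N$. The good encoder is explicit, so the failure is caused by the iteration and not by computational hardness.

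The sources are worst-case constructions, and their thresholds are small, as they must be when $R_N(I)\le\varepsilon$. The results do not cover data-dependent initialization, injected noise, or the methods of [4], [5]. Whether a gap of order $\log N$ persists for all multiplier sequences when $N\ge M$ is left open.

## Appendix

### A. The IR Case

The second algorithm in [2] maximizes the relevance under a rate budget, and its iterates also have the form (2). Take the source of Theorem 1 with $B\le N-1$, and the budget $\varepsilon$. The optimal relevance is at least $aB/3$. On the event in part 2, every iterate within the budget has relevance at most $a\varepsilon$. It therefore attains at most a fraction $3\varepsilon/B$ of the optimum.

### B. Random Initialization of $z$

Suppose that the vectors $z^{(0)}_j$ are independent and uniform on the simplex over $\mathcal Y$, and that $\iota^{(0)}$ is computed from them. Then Theorem 1 remains true, except that $K$ may depend on $\varepsilon$.

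To see this, keep all parameters, but split output letters instead of input letters. Split each output $u\in\mathcal A$ into $L$ equiprobable copies, and each $y_b$ into $L'$ copies. This changes neither the relevance nor the score of any encoder. Write $z^{(0)}_j(y)\propto\zeta_{jy}$ with independent standard exponential variables, and let $\Phi_u(j)$ be the average of $\log\zeta_{jy}$ over the copies of $u$. Up to constant vectors,

$$\iota^{(0)}_x=a\Phi_{u(x)}+h+S_x.$$

Here $S_{(u,0)}=0$, and $S_{(u,b)}(j)$ is $\eta$ times the difference of the averages of $\log\zeta_{jy}$ over the copies of $y_0$ and of $y_b$. For shields, $S_x$ is again $\theta$ times the sum of these vectors. All $S_x$ tend to zero in probability as $L'\to\infty$. Hence $\iota^{(0)}\in\mathcal C(\Phi)$ with probability arbitrarily close to one.

For shields, $\Phi_u$ has the same law as before, up to a constant vector. For carriers, Bernstein's inequality gives $\|\Phi_u\|\le\log(3/2)$ except with probability $2Ne^{-cL}$. Since $\log\zeta$ has density at most $1$, each $Z_u$ has density at most $L$. The verification of (S) and (T) in Theorem 1 therefore applies, and Lemma 5 gives the conclusion.
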